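\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}

\begin{document}

\title{\textbf{\Large Tuning-Free Attitude Stabilization from Vector Measurements,\\ Optimal up to a Constant for Every Rigid Body}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the attitude stabilization of a fully actuated rigid body from two body vector measurements, and ask how much performance is lost when the angular velocity and the inertia are unknown and no gain is tuned. With exact measurements, the loss is at most a constant factor. For each choice of the weight between attitude error and torque, we construct one globally stabilizing hysteretic controller whose quadratic cost is at most a numerical constant times the optimum under full information. The constant, which is large, is the same for every physical inertia matrix and every initial state. The same controller is optimal up to a constant in all $L^p$ norms, $1\le p\le\infty$, of the weighted error and torque. It has two bits of memory and no clock. The guarantee is impossible for velocity-free controllers that are smooth near the target, and for one-bit automata with locally Lipschitz torque maps. Robustness to small noise and disturbances is proved for arbitrary initial spin.
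\end{abstract}

\section{Introduction}

A rigid body can be brought to a desired attitude without gyroscopes and without a model of its inertia. The usual method, which goes back at least to \cite{LW}, draws the missing damping from an auxiliary dynamical system. In \cite{TRB} this system is driven directly by body vector measurements. Benziane, Benallegue, Chitour and Tayebi \cite{BBCT} replaced it by linear filters with matrix gains and proved almost global asymptotic stability. Global stability is out of reach of continuous time-invariant feedback \cite{BB}. It was later obtained by adding a switching logic to the auxiliary system \cite{BT,WT}, and a globally exponentially convergent velocity observer is available when the inertia is known \cite{BAT}. The vector-based approach has recently been extended to networks \cite{ABT}.

In the inertia-free designs, stability holds for every body, but performance depends on the gains. For this reason fourteen gains are optimized numerically in \cite{BBCT}, for one known inertia matrix and one initial condition. Several indices are tried, and the one retained is the integral of square error (ISE), $\int_0^\infty(\|q\|^2+\sigma\|\tau\|^2)dt$, where $q$ is the vector part of the error quaternion and $\tau$ is the torque. The model thus returns at the tuning stage, and the distance to the true optimum remains unknown. It is natural to ask whether a single velocity-free controller can be nearly optimal for all bodies and all initial states.

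We show that it can, up to a constant factor. The contributions are as follows. (a) For each $\sigma>0$ we construct a controller which, given exact measurements, matches every torque history up to a numerical constant, for all convex indices of $(\|q\|^2+\sigma\|\tau\|^2)^{1/2}$ at once (Theorem~\ref{thm:main}). No bound is placed on the size of the inertia, on its condition number or on the initial spin. (b) We determine the optimal ISE up to numerical constants. (c) We prove that no fixed velocity-free controller which is smooth near the target has this property. This includes the stabilizers of \cite{TRB,BBCT,BT,WT}, whatever their gains. Among automata with locally Lipschitz torque maps, the two bits of memory that we use are necessary (Theorem~\ref{thm:lim}). (d) The controller tolerates continuous noise and disturbance torques that are small relative to a shape factor of the body, from every initial state (Theorem~\ref{thm:rob}). We know of no earlier attitude controller with a guarantee of type (a).

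Several ingredients are borrowed. Switching with hysteresis to the lowest of several potentials is the synergistic rule of \cite{MT}. There, and in \cite{BT,WT}, it serves to avoid critical points; here it also supplies all the damping. Removing energy by changes of potential is the principle of Sisyphus cooling \cite{DC}. For one degree of freedom, rate-independent damping appears in \cite{Reid}, control from stored position extrema in \cite{BFU}, and position feedback by a timed automaton in \cite{Art}. Worst-case ratios to the full-information optimum were used for linear systems in \cite{LD}. Our covering of the attitude space is a variant of Lebesgue's brick pattern, and Lemma~\ref{lem:vir} adapts the classical virial identity. The main difficulty is uniformity in the inertia: a slender body has two very different time scales, and the controller must act on both without knowing either of them or the axis of the body.

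The result concerns what is achievable in principle. The constant given by the proof is very large, the torque is discontinuous, and the switching rate is not bounded.

\section{Notations and Problem Formulation}

\subsection{Notations}

We write $S(x)y=x\times y$. A unit quaternion $Q=(q_0,q)\in\Sph^3$ represents the rotation $\mathcal R(Q)=I+2q_0S(q)+2S(q)^2$. The rotation angle of $R$ is $\theta=\theta(R)\in[0,\pi]$, so that $\|q\|=\sin(\theta/2)$. The distance on $SO(3)$ is $d(R,R')=\theta(R^TR')$. For a function $U$ on $SO(3)$, the vector $\nabla U\in\RR^3$ is defined by $\dot U=\nabla U^T\omega$ whenever $\dot R=RS(\omega)$.

A \emph{numerical} constant depends on none of the data of the problem. We write $A\lesssim B$ if $A\le CB$ for a numerical constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Differential inequalities hold almost everywhere.

\subsection{Problem formulation}

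Let $R_b$ be the attitude, $R_d$ the constant desired attitude, and $R=R_d^TR_b$ the error. Then
\begin{equation}\label{eq:sys}
\dot R=RS(\omega),\qquad J\dot\omega=J\omega\times\omega+\tau .
\end{equation}
In quaternions, $\dot q_0=-\frac12q^T\omega$ and $\dot q=\frac12(q_0I+S(q))\omega$. A \emph{motion} is a solution of \eqref{eq:sys} with a locally integrable torque. Given a weight $\sigma>0$, its performance signal is
\[
w(t)=\big(\|q(t)\|^2+\sigma\|\tau(t)\|^2\big)^{1/2}.
\]
The ISE of \cite{BBCT} is $\int_0^\infty w^2dt$. Its infimum over all motions of a given body from a given initial state is denoted by $\mathcal J^*$. We seek a feedback, depending on $\sigma$ but not on $J$, whose signal $w$ is never much worse than that of any other motion.

\subsection{Assumptions}

\begin{description}
\item[$A1$] The measurements are $b_i=R_b^Tr_i$, $i=1,2$, where $r_1,r_2$ are constant and not collinear. The desired values $b_i^d=R_d^Tr_i$ are known.
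\item[$A2$] The matrix $J$ is unknown. Its principal moments satisfy $0<J_1\le J_2\le J_3\le J_1+J_2$.
\end{description}
The last inequality holds for every mass distribution. Let $\mathcal T(b)\in SO(3)$ be the frame obtained from $(b_1,b_2)$ by Gram--Schmidt orthonormalization. Since $b_i=R^Tb_i^d$, we have $R=\mathcal T(b^d)\mathcal T(b)^T$, which is the TRIAD formula \cite{SO}. Any function of $R$ is therefore a memoryless function of the measurements.

\subsection{Normalization}

Take $(J_3\sqrt\sigma)^{1/2}$ as unit of time and $\sigma^{-1/2}$ as unit of torque. This preserves \eqref{eq:sys} and multiplies all cost integrals by the same factor. Our controller contains no time constant and is compatible with this change. Unless stated otherwise, we thus work with
\[
\sigma=1,\quad J_3=1,\quad J_1=\eps^2,\quad \tfrac12\le J_2\le1,\quad 1-J_2\le\eps^2,
\]
where $\eps=\sqrt{J_1/J_3}\in(0,1]$. Let $a$ be a unit principal axis for $J_1$, and write $\omega=\omega_1a+\omega_\perp$ with $\omega_\perp\perp a$. Let $\delta=\delta(R)\le\theta$ be the angle between $a$ and $Ra$. The following quantities are used in the analysis only:
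\begin{gather*}
v=\sqrt{\omega^TJ\omega},\qquad \ell=\|J\omega\|,\qquad \alpha=\delta+\eps^2\theta\le2\theta,\\
x=\theta+v,\qquad p=\alpha+\ell,\qquad \Lambda=\theta+\|\tau\|\asymp w .
\end{gather*}
Here $x$ measures the whole state, while $p$ measures the part that cannot be removed quickly by turning about $a$. One has
\begin{equation}\label{eq:alg}
\eps\|\omega\|\le v,\quad \eps v\le\ell\le v,\quad \|\omega_\perp\|\le2\ell,\quad \|J\omega_\perp\|^2\le\omega_\perp^TJ\omega_\perp\le2\ell^2 .
\end{equation}
Along any motion $v\dot v=\omega^T\tau$, $\frac{d}{dt}(RJ\omega)=R\tau$, $|\dot\theta|\le\|\omega\|$ and $|\dot\delta|\le\|\omega_\perp\|$. Together with the first Euler equation, this gives
\begin{equation}\label{eq:rates}
|\dot\theta|\le\frac v\eps,\quad |\dot v|\le\frac{\|\tau\|}\eps,\quad |\dot\alpha|\le3\ell,\quad |\dot\ell|\le\|\tau\|,\quad
|\eps^2\dot\omega_1-a^T\tau|\le\frac{\eps^2}2\|\omega_\perp\|^2 .
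\end{equation}

\section{Damping by Switching and Design of the Controller}

\subsection{A four-valued auxiliary system}

We cover $SO(3)\setminus\{I\}$ by small patches, each carrying a potential and one of four modes. On the boundary of each patch, another patch will offer a strictly lower potential.

For $(u,z)\in\Sph^2\times\RR$, put $Q=(\tanh z,\,u/\cosh z)$ and $R=\mathcal R(Q)$. This is a double covering of $SO(3)\setminus\{I\}$ which identifies $(u,z)$ with $(-u,-z)$. Direct computation gives
\begin{equation}\label{eq:cyl}
e^{-|z|}=\tan\frac\theta4\in\Big[\frac\theta4,\frac\theta\pi\Big],\qquad
\dot z=-\frac{\cosh z}2\,u^T\omega,\qquad
\dot u=\frac{\sinh z}2(I-uu^T)\omega+\frac12u\times\omega .
\end{equation}
In particular, $\dot z^2+\|\dot u\|^2=\frac14\cosh^2z\,\|\omega\|^2$.

\emph{Cells.} Let $\eta_0>0$ be small. Triangulate the projective plane $\Sph^2/\pm$ so finely that the open vertex stars $D$ of the barycentric subdivision have diameter at most $\eta_0$. Give $D$ the label $j\in\{1,2,3\}$ if its centre is the barycentre of a simplex of dimension $j-1$. Stars with the same label are disjoint. Choose a smooth function $\chi_D$ with values in $[0,1]$, compactly supported in $D$, and equal to $1$ where the barycentric coordinate of the centre of $D$ is at least $1/3$. Select one of the two lifts of $D$, and regard $\chi_D$ as a function on $\Sph^2$ supported in that lift. Then:
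\begin{itemize}
\item for every $u$ there is a cell $D$ with $\chi_D(u)=1$ or $\chi_D(-u)=1$;
\item for a fixed label, all the sets $\pm\operatorname{supp}\chi_D$ are pairwise disjoint.
\end{itemize}
Choose $\eta\in(0,\eta_0]$ with $\eta\|\nabla_u\chi_D\|\le\eta_0$ for all $D$, and put $h=\eta/30$.

\emph{Patches.} For a cell $D$ with label $j$, cut the $z$-axis at the points $(2j-1+14n)h$ and $(2j+14n)h$, $n\in\mathbb Z$. The resulting intervals $[z_-,z_+]$ are alternately short, of length $h$, and long, of length $13h$. Each defines a patch $P$, the image in $SO(3)$ of
\[
\{(u,z):\ \chi_D(u)>0,\ \ z_--h/3<z<z_++h/3\}.
\]
The \emph{mode} of $P$ is $0$ if the interval is short and $j$ if it is long. Put $s_P=1$ if $z_-\ge2jh$ and $s_P=-1$ otherwise. The potential on the closure $\bar P$ is
\begin{equation}\label{eq:pot}
U_P=e^{-2F_P},\qquad F_P(u,z)=s_P(z-2jh)+(z-z_-)(z_+-z)+\eta\chi_D(u).
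\end{equation}
Fix a point $R_P\in P$, and call $\rho_P=\theta(R_P)$ the scale of $P$. Finally, set
\[
U_*(R)=\min\{U_P(R):R\in\bar P\},\qquad U_*(I)=0,\qquad \lambda=10^{-3}.
\]

\begin{lem}\label{lem:patch}
There are numerical choices of the above data, and a numerical $\gamma>0$, such that the following hold.
\begin{description}
\item[$(1)$] The patches form a locally finite open cover of $SO(3)\setminus\{I\}$. Distinct patches of the same mode have disjoint closures.
\item[$(2)$] On $\bar P$, one has $\theta^2/17\le U_P\le\theta^2/9$ and $U_P\le(1+\lambda)U_*$.
\item[$(3)$] There is a vector $g_P$, parallel to the axis of $R_P$, with $\rho_P/8\le\|g_P\|\le\rho_P/3$, such that $d(R,R_P)\le\lambda\rho_P$ and $\|\nabla U_P-g_P\|\le\lambda\rho_P$ on $\bar P$.
\item[$(4)$] On $\partial P$, one has $U_P-U_*\ge\gamma\rho_P^2$.
\item[$(5)$] The function $U_*$ is Lipschitz, and $|\dot U_*|\lesssim\theta\|\omega\|$. Each $U_P$ extends to the ball of radius $2\lambda\rho_P$ about $R_P$, where $\|\nabla U_P\|\lesssim\rho_P$ and $\nabla U_P$ has a numerical Lipschitz constant.
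\end{description}
\end{lem}

\begin{IEEEproof}
In Item $(1)$, only disjointness needs an argument. Patches over different cells with the same label have disjoint closures. Over one cell, two enlarged intervals of the same kind are at least $h/3$ apart. There remain patches of mode $0$ with different labels. On the closure of such a patch, the distance from $z/h$ to $14\mathbb Z$ lies in $[2j-4/3,\,2j+1/3]$. This distance is even in $z$, and the three ranges are disjoint.

For Items $(2)$ and $(3)$, take $\eta_0\le1/2$. On $\bar P$ we then have
\[
\big|F_P-|z|\big|\le40h,\qquad |\partial_zF_P-s_P|\le14h,\qquad \|\nabla_uF_P\|\le\eta_0 ,
\]
and $(u,z)$ is within $O(\eta_0)$ of the coordinates $(u_P,z_P)$ of $R_P$. By \eqref{eq:cyl},
\begin{equation}\label{eq:grad}
\nabla U_P=U_P\big(\cosh z\,\partial_zF_P\,u-\sinh z\,\nabla_uF_P+u\times\nabla_uF_P\big).
\end{equation}
Put $g_P=s_Pe^{-2|z_P|}\cosh z_P\,u_P$. Its norm lies between $\frac12e^{-|z_P|}$ and $e^{-|z_P|}$, hence in $[\rho_P/8,\rho_P/3]$. Moreover,
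\[
U_P=(1+O(\eta_0))\tan^2(\theta/4),\qquad d(R,R_P)+\|\nabla U_P-g_P\|=O(\eta_0)\rho_P,
\]
uniformly over all patches and choices of cells. Both items follow once $\eta_0$ is small. We fix $\eta_0$, the cells and $\eta$ once and for all.

For Item $(4)$, let $(u,z)$ represent a point of $\partial P$. Suppose first that $z$ is an endpoint of the enlarged interval. Then $F_P\le|z-2jh|-4h^2/9+\eta\chi_D(u)$. The patch $P'$ over the same cell whose interval contains $z$ has $F_{P'}\ge|z-2jh|+\eta\chi_D(u)$. Otherwise $\chi_D(u)=0$, and $F_P\le|z|+6h+(13h/2)^2\le|z|+7h$. Choose a sign and a cell with $\chi_{D'}(\pm u)=1$, and an interval of that cell containing $\pm z$. The corresponding patch has $F_{P'}\ge|z|-6h+\eta=|z|+24h$. In both cases $U_*\le e^{-8h^2/9}U_P$, and $U_P\asymp\rho_P^2$.

By Item $(4)$, near any $R\ne I$ the function $U_*$ is the minimum of the finitely many smooth functions $U_P$ with $R\in P$. With Items $(2)$ and $(3)$, this proves the first part of Item $(5)$. Formula \eqref{eq:pot} extends $U_P$ to the stated ball. There $\cosh z\asymp1/\rho_P$, $U_P\asymp\rho_P^2$, and the first and second derivatives of $F_P$ are bounded by a numerical constant. The second part follows from \eqref{eq:cyl} and \eqref{eq:grad}.
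\end{IEEEproof}

\subsection{Controller design}

For $k\in\{0,1,2,3\}$, let $O_k$ be the union of the patches of mode $k$, and $\bar O_k$ the union of their closures. Their potentials define a single function $U_k$ on $\bar O_k$. The only state of the controller is $k$, and the control law is
\begin{equation}\label{eq:law}
\begin{aligned}
\tau&=-\sigma^{-1/2}\nabla U_k(R), && R\in\bar O_k,\\
k^+&\in\{k':R\in\bar O_{k'},\ U_{k'}(R)=U_*(R)\}, && R\notin O_k\cup\{I\},
\end{aligned}
\end{equation}
with $\tau=0$ and $U_k=0$ at $R=I$. By Lemma~\ref{lem:patch}(4), a jump always lands in $O_{k^+}$. By Lemma~\ref{lem:patch}(3), $\sqrt\sigma\|\tau\|\le\theta/2$.

A \emph{solution} is a motion together with a mode signal obeying \eqref{eq:law}, with finitely many jumps on each compact interval on which $R\ne I$. As in \cite{GST}, both flowing and jumping are allowed on $\bar O_k\setminus O_k$. The initial mode is arbitrary; if a jump is forced at $t=0$, we start just after it. Jumps accumulate at any instant where the body passes exactly through $I$, but the torque is continuous there. All our estimates hold for every solution.

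A \emph{leg} is a maximal time interval without jumps on which $R\ne I$. By Lemma~\ref{lem:patch}(1), the attitude stays in one closed patch during a leg. The scale of the leg is the scale of that patch. Define the energy $E=\frac12v^2+U_k(R)$. By Lemma~\ref{lem:patch}(2),
\begin{equation}\label{eq:E}
x^2/19\le E\le x^2/2 .
\end{equation}

\begin{lem}\label{lem:sol}
Solutions exist from every initial condition and extend to $[0,\infty)$. Unless $x\equiv0$, the instants with $R=I$ are isolated. The energy is nonincreasing. It is constant on each leg, and drops by at least $\gamma\rho^2$ at the jump that ends a leg of scale $\rho$.
\end{lem}

\begin{IEEEproof}
From \eqref{eq:rates} and $\|\tau\|\le\theta/2$ we get $|\dot x|\le x/\eps$. Unless $x\equiv0$, the function $x$ is therefore bounded above and away from zero on bounded intervals. Hence $\omega\ne0$ whenever $R=I$, and such instants cannot accumulate in finite time. At these instants $E$ is continuous. On a leg, $\dot E=\omega^T(\tau+\nabla U_k)=0$. The drop is given by Lemma~\ref{lem:patch}(4).

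From $R\ne I$, a solution is obtained by jumping whenever $R\notin O_k$. Because of the energy drop, jumps can accumulate only as $R$ tends to $I$. It remains to start a solution from $(I,\omega_0)$ with $\omega_0\neq0$. Consider solutions from $(\exp(S(\omega_0)/n),\omega_0)$, with $n$ large. Their $\omega$ and $\dot\omega$ are uniformly bounded, so $\theta(t)\ge t\|\omega_0\|/2$ on an interval $[0,t_0]$ independent of $n$. The number of jumps in $[s,t_0]$ is thus uniformly bounded for each $s>0$. Along a diagonal subsequence, $(R,\omega)$ converges uniformly, and the jump times and modes converge on compact subsets of $(0,t_0)$. The conditions in \eqref{eq:law} are closed away from $I$, since $U_*$ is continuous. Two successive jumps cannot merge, since $U_k>U_*$ on $\bar O_k\setminus O_k$. By dominated convergence in \eqref{eq:sys}, the limit is a solution.
\end{IEEEproof}

\section{Stability and Performance Analysis}

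We first bound from below the cost of an arbitrary motion, and then bound from above the duration of a leg. Both bounds rest on the functions
\[
Z_1=\eps^2\omega_1\,a^T(2q_0q),\qquad Z_2=(RJ\omega)^T(a\times Ra).
\]

\begin{lem}\label{lem:vir}
Along any motion, $|Z_1|\le\eps\theta v$, $|Z_2|\le\delta\ell$, and
\begin{equation}\label{eq:vir}
\dot Z_1\ge\eps^2\omega_1^2-2\theta v^2-\theta\|\tau\|,\qquad
\dot Z_2\ge\omega_\perp^TJ\omega_\perp-4\delta\ell^2-\delta\|\tau\| .
\end{equation}
In particular,
\begin{equation}\label{eq:virsum}
|Z_1+Z_2|\le2\theta v,\qquad \dot Z_1+\dot Z_2\ge v^2-6\theta v^2-2\theta\|\tau\| .
\end{equation}
\end{lem}

\begin{IEEEproof}
Put $e=2q_0q$. Then $\|e\|\le\theta$ and $\|a\times Ra\|\le\delta$, which gives the bounds on $|Z_1|$ and $|Z_2|$. The vector $\dot e-\omega=-qq^T\omega-\|q\|^2\omega+q_0q\times\omega$ has norm at most $\frac32\theta\|\omega\|$. With the last inequality of \eqref{eq:rates}, this yields
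\[
\dot Z_1\ge\eps^2\omega_1^2-\tfrac32\theta\eps^2\|\omega\|^2-\theta\big(\|\tau\|+\tfrac12\eps^2\|\omega\|^2\big),
\]
and $\eps\|\omega\|\le v$. Next, with $\hat a=R^Ta$, we have $\hat a\times(\omega\times a)=\cos\delta\,\omega_\perp-(\hat a^T\omega_\perp)a$. Hence
\[
\dot Z_2=\tau^T(\hat a\times a)+\cos\delta\ \omega_\perp^TJ\omega_\perp-\eps^2\omega_1\,\hat a^T\omega_\perp .
\]
We conclude by \eqref{eq:alg}, since $1-\cos\delta\le\delta$, $\eps^2|\omega_1|\le\ell$ and $|\hat a^T\omega_\perp|\le\delta\|\omega_\perp\|$.
\end{IEEEproof}

\begin{lem}\label{lem:low}
Let $\beta=10^{-5}$. Every motion with initial values $x_0,p_0$ satisfies
\begin{align}
\int_0^{\max(1,p_0)}\Lambda\,dt&\ge\beta p_0,\label{eq:low1}\\
\int_0^{\eps\max(1,x_0)}\Lambda\,dt&\ge\beta\eps x_0\qquad\text{if }p_0\le\lambda x_0 .\label{eq:low2}
\end{align}
\end{lem}

\begin{IEEEproof}
We first show that the following situation is impossible. The functions $A,V\ge0$ and $Z$ are absolutely continuous, $X=A(0)+V(0)>0$, $T=\max(1,X)$, and on $[0,T]$
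\begin{gather*}
A\le2\theta\le2\pi,\qquad |\dot A|\le3V,\qquad |\dot V|\le\|\tau\|,\qquad |Z|\le AV,\\
\dot Z\ge V^2-6\theta V^2-A\|\tau\|-\beta X^2,\qquad \int_0^T(\theta+\|\tau\|)\le\beta X .
\end{gather*}
Indeed, $V$ then has total variation at most $\beta X$, so $V\le2X$. Also $A\le7X$: use $|\dot A|\le6X$ if $X\le1$, and $A\le2\pi$ otherwise. There are $s_0\in[0,T/3]$ and $s_1\in[2T/3,T]$ at which $\theta\le3\beta X$, hence $A\le6\beta X$. Integration of the inequality for $\dot Z$ gives
\[
\int_{s_0}^{s_1}V^2\le24\beta X^2+24\beta X^3+7\beta X^2+\beta X^2T\le56\beta X^2T .
\]
Thus $V\le13\sqrt\beta X$ somewhere, and $V\le14\sqrt\beta X$ everywhere. It follows that $X\le2\pi+14\sqrt\beta X$, so $T\le7$. Then $A(0)\le6\beta X+98\sqrt\beta X$, and $X\le118\sqrt\beta X<X$, a contradiction.

Suppose that \eqref{eq:low1} fails. By \eqref{eq:alg}, \eqref{eq:rates} and Lemma~\ref{lem:vir}, the above situation occurs with $A=\alpha$, $V=\ell$ and $Z=\eps^2Z_1+Z_2$.

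Suppose that $p_0\le\lambda x_0$ and \eqref{eq:low2} fails. On the interval of integration $\ell\le(\lambda+\beta)x_0$, and therefore
\[
\eps^2\omega_1^2\ge v^2-2\ell^2\ge v^2-\beta x_0^2 .
\]
The situation occurs again, in the time variable $t/\eps$, with $A=\theta$, $V=v$ and $Z=Z_1/\eps$.
\end{IEEEproof}

\begin{lem}\label{lem:leg}
Let $P$ be a patch of scale $\rho$, and let $X>0$. Suppose that a motion satisfies
\[
d(R,R_P)\le2\lambda\rho,\qquad \|\tau+g_P\|\le2\lambda\rho,\qquad X\le x\le10X
\]
on an interval of length $T$. Then $T\lesssim\rho/X$. If moreover $p\le\lambda x$ on the interval, then $T\lesssim\eps\rho/X$.
\end{lem}

\begin{IEEEproof}
Note that $\|\tau\|\le\rho/2$ and $\rho\le\pi$.

Assume first that $X\ge4\rho$, so that $v\ge x/2$. The pair $(R_P^TR,\omega)$ solves \eqref{eq:sys} with the same torque, and its rotation angle is at most $2\lambda\rho$. We apply Lemma~\ref{lem:vir} to this pair. By \eqref{eq:virsum}, $\dot Z_1+\dot Z_2\ge v^2/2\ge X^2/8$, while $|Z_1+Z_2|\lesssim\rho X$. Hence $T\lesssim\rho/X$. If $p\le\lambda x$, then $\eps^2\omega_1^2\ge v^2-2\ell^2\ge0.99v^2$. In that case $\dot Z_1\ge X^2/8$ and $|Z_1|\lesssim\eps\rho X$, so $T\lesssim\eps\rho/X$.

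Assume now that $X<4\rho$, so that $x\le40\rho$. It suffices to prove $T\lesssim1$ and $T\lesssim\eps$, respectively. With $n=-g_P/\|g_P\|$,
\[
\frac d{dt}(R_Pn)^TRJ\omega=(R^TR_Pn)^T\tau\ge\frac\rho8-2\lambda\rho-\lambda\rho^2\ge\frac\rho{10}.
\]
Since $\ell\le40\rho$, we get $T\le800$. If $p\le\lambda x$, then $\ell\le40\lambda\rho$ and $\delta(R_P)\le42\lambda\rho$. As $n$ is an axis of $R_P$,
\[
\|n\times a\|=\frac{\sin(\delta(R_P)/2)}{\sin(\rho/2)}\le21\pi\lambda<0.07 .
\]
Hence $\pm a^T\tau\ge0.12\rho$ on the whole interval, for one fixed sign. By \eqref{eq:alg} and \eqref{eq:rates}, $\pm\eps^2\dot\omega_1\ge0.12\rho-2\ell^2\ge\rho/10$. Since $\eps^2|\omega_1|\le\eps v\le40\eps\rho$, we get $T\le800\eps$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
There is a numerical constant $C$ with the following property. Consider System \eqref{eq:sys} under Assumptions $A1$ and $A2$, with any $\sigma>0$, the control law \eqref{eq:law}, and any initial attitude, angular velocity and mode.
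\begin{description}
\item[$(1)$] The state $(R,\omega)=(I,0)$ is globally asymptotically stable.
\item[$(2)$] Let $w$ be the performance signal of a solution. Let $w^*$ be that of any motion of the same body from the same initial state. For every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,
\begin{equation}\label{eq:main}
\int_0^\infty\Phi(w)\,dt\le\int_0^\infty\Phi(Cw^*)\,dt .
\end{equation}
In particular, the ISE is at most $C^2\mathcal J^*$, and $\|w\|_{L^r}\le C\|w^*\|_{L^r}$ for all $1\le r\le\infty$.
\item[$(3)$] In normalized units, $\mathcal J^*\asymp\min(p_0,p_0^2)+\eps\min(x_0,x_0^2)$.
\end{description}
\end{thm}

\begin{IEEEproof}
We may assume $x_0>0$. We begin with two estimates on the closed loop. Consider a leg of scale $\rho$ and energy $E$. By \eqref{eq:E} and Lemma~\ref{lem:patch}(3), Lemma~\ref{lem:leg} applies with $X=\sqrt{2E}$. The leg is therefore finite. Since its closed patch does not contain $I$, it ends with a jump, and with a drop $\Delta\ge\gamma\rho^2$. As $\Lambda\lesssim\rho$ on the leg,
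\[
\int_{\rm leg}\Lambda\,dt\lesssim\frac{\rho^2}{\sqrt E}\lesssim\frac{\Delta}{\sqrt E}\le2\big(\sqrt E-\sqrt{E-\Delta}\big).
\]
The intervals $(E-\Delta,E)$ of different legs are disjoint. Summing over the legs, and using the monotonicity of $E$, we obtain for every $t\ge0$
\begin{equation}\label{eq:up1}
\int_t^\infty\Lambda\,ds\lesssim x(t),\qquad \sup_{s\ge t}\Lambda(s)\lesssim\min(1,x(t)).
\end{equation}
Let $t_1=\inf\{t\geq0:p(t)\ge\lambda x(t)\}\in[0,\infty]$. On the part of a leg that precedes $t_1$, Lemma~\ref{lem:leg} gains a factor $\eps$. The same summation gives
\begin{equation}\label{eq:up2}
\int_0^{t_1}\Lambda\,dt\lesssim\eps x_0 .
\end{equation}

We now prove Item $(1)$. Stability follows from \eqref{eq:E}, which gives $x(t)\le4x_0$. Lemma~\ref{lem:low}, applied from time $t$, gives $\beta\min(\lambda,\eps)\,x(t)\le\int_t^\infty\Lambda\,ds$. The right side tends to zero because $\Lambda$ is integrable.

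For Item $(2)$ we use an elementary comparison. Let $f,f^*\ge0$ and $B,m,T>0$ satisfy
\[
f\le Bm,\qquad \int f\le BmT,\qquad \int_0^Tf^*\ge mT/B .
\]
The function $\Phi$ is nondecreasing, so convexity and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\int\Phi(f)\le\frac{\Phi(Bm)}{Bm}\int f\le T\,\Phi(Bm)\le\int_0^T\Phi(B^2f^*).
\end{equation}
We take for $f$ a restriction of $w$, with $f^*=w^*$ and $B$ numerical.

If $t_1=0$, then $x_0\lesssim p_0$. By \eqref{eq:up1} and \eqref{eq:low1}, the comparison applies to all of $w$, with $m=\min(1,p_0)$ and $T=\max(1,p_0)$.

If $t_1>0$, then $p_0<\lambda x_0$. By \eqref{eq:up1}, \eqref{eq:up2} and \eqref{eq:low2}, the comparison applies to $w$ on $[0,t_1)$, with $m=\min(1,x_0)$ and $T=\eps\max(1,x_0)$. It remains to treat $[t_1,\infty)$ when $t_1$ is finite. Put $y=\max(p_0,\eps x_0)$. By \eqref{eq:rates} and \eqref{eq:up2}, $\ell\lesssim y$ on $[0,t_1]$. Since $\frac d{dt}\alpha^2\le12\theta\ell$, the same estimate gives $\alpha(t_1)^2\lesssim y^2$. Consequently
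\[
x(t_1)\le p(t_1)/\lambda\lesssim y .
\]
Take $m=\min(1,y)$ and $T=\max(1,y)$. The interval $[0,T]$ contains both intervals of Lemma~\ref{lem:low}, so $\int_0^Tw^*\gtrsim y=mT$. By \eqref{eq:up1}, the comparison applies to $w$ on $[t_1,\infty)$. Adding the two parts and using $2\Phi(s)\le\Phi(2s)$ proves \eqref{eq:main}. The norm bounds follow with $\Phi(s)=s^r$ and, for $r=\infty$, with $\Phi(s)=\max(0,s-C\|w^*\|_{L^\infty})$.

For Item $(3)$, put $\psi(s)=\min(s,s^2)$ and take $\Phi(s)=s^2$. In the three uses of \eqref{eq:jensen}, the quantity $Tm^2$ equals $\psi(p_0)$, $\eps\psi(x_0)$ and $\psi(y)$. If $t_1=0$, this shows $\mathcal J^*\asymp\psi(p_0)$, and then $\eps\psi(x_0)\lesssim\psi(p_0)$. If $t_1>0$, it shows $\mathcal J^*\asymp\eps\psi(x_0)+\psi(y)$; the lower bound by $\psi(y)$ does not require $t_1<\infty$. We conclude since $\psi(p_0)\le\psi(y)\le\psi(p_0)+\eps\psi(x_0)$.
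\end{IEEEproof}

\begin{rem}
The case $r=1$ is an integral of absolute error with a fuel penalty, and $r=\infty$ is a peak criterion. Time-weighted indices are not covered.
\end{rem}

\section{Limits of Gain Tuning and Robustness Results}

\subsection{Controllers that cannot be uniformly optimal}

Fix $\sigma=1$. Call a controller \emph{universal} if its ISE is at most a fixed multiple of $\mathcal J^*$, for all $J$ satisfying $A2$ and all initial states of the body and of the controller. By an \emph{$N$-state automaton} we mean an open cover $O_1,\dots,O_N$ of $SO(3)\setminus\{I\}$ with locally Lipschitz maps $\tau_k:O_k\to\RR^3$. The state $k$ is kept, and $\tau_k(R)$ is applied, as long as $R\in O_k$. The switching rule is otherwise arbitrary. The automaton is \emph{restoring} if $q_0q^T\tau_k(R)\le0$ for all $k$ and all $R\in O_k$ near $I$. By Theorem~\ref{thm:main} and \eqref{eq:grad}, the law \eqref{eq:law} is a universal restoring automaton with four states.

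\begin{thm}\label{thm:lim}
The following restrictions hold.
\begin{description}
\item[$(1)$] Suppose that near $(\zeta,R)=(0,I)$ a controller has the form $\dot\zeta=f(\zeta,R)$, $\tau=g(\zeta,R)$, where $\zeta$ has any finite dimension and $f,g$ are of class $C^1$ and vanish at $(0,I)$. Then it is not universal.
\item[$(2)$] A universal automaton has at least three states, hence needs two bits. If it is restoring, it has at least four states.
\end{description}
\end{thm}

\begin{IEEEproof}
For Item $(1)$, take $J=\kappa^2I$, $R(0)=I$, $\zeta(0)=0$ and a fixed unit vector $\omega(0)$. By Theorem~\ref{thm:main}(3) and the change of units, $\mathcal J^*\lesssim\kappa^3$. Write $t=\kappa s$, $R=\exp(\kappa S(\xi))$ and $\zeta=\kappa Y$. As $\kappa\to0$, on bounded $s$-intervals, $Y$ tends to $0$ and $\xi$ tends to the solution of
\[
\xi_0''=K\xi_0,\qquad \xi_0(0)=0,\quad \xi_0'(0)=\omega(0),
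\]
where $K$ is the derivative of $g$ with respect to the attitude at $(0,I)$. The function $\xi_0$ is an odd, nonzero exponential polynomial. It is not in $L^2(\RR)$, and by oddness it is not in $L^2(0,\infty)$. For every $s_1$, the ISE is at least $\kappa^3\big(\frac14\int_0^{s_1}\|\xi_0\|^2ds-o(1)\big)$. Its ratio to $\mathcal J^*$ is therefore unbounded.

For Item $(2)$, we first show that $q^T\tau_k(R)\ne0$ on $O_k$. Suppose that it vanishes at $R_0\in O_k$, and let $a$ be the axis of $R_0$. Start at rest at $R_0$, in state $k$, with $J=\eps^2aa^T+(I-aa^T)$. Then $p_0\le\pi\eps^2$ and $x_0\le\pi$, so $\mathcal J^*\lesssim\eps$. In the variables $s=t/\eps$ and $\Omega=\eps\omega$, the closed loop reads
\[
R'=RS(\Omega),\qquad \Omega_1'=a^T\tau_k(R),\qquad
\Omega_\perp'=(\eps^2-1)\Omega_1\,a\times\Omega+\eps^2(I-aa^T)\tau_k(R).
\]
For $\eps=0$, the point $(R_0,0)$ is an equilibrium. By continuous dependence, $R\to R_0$ uniformly on each interval $[0,s_1]$ as $\eps\to0$. The ISE divided by $\eps$ thus tends to infinity, contrary to universality.

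Let $(\varphi_k)$ be a partition of unity subordinate to $(O_k)$, and put
\[
G_k(Q)=\varphi_k(R)\,\|q\|\,\operatorname{sign}\big(q^T\tau_k(R)\big),\qquad R=\mathcal R(Q),
\]
extended by zero outside $O_k$. The map $G:\Sph^3\to\RR^N$ is continuous and odd, and vanishes only where $R=I$. The Borsuk--Ulam theorem \cite{Mat} states that a continuous odd map $\Sph^n\to\RR^N$ has a zero if $N\le n$. Applied on the sphere $q_0=0$, it gives $N\ge3$. If the automaton is restoring, choose a continuous $\varphi\ge0$ with $\varphi(I)>0$, supported so near $I$ that $q_0\neq0$ and $q_0G_k\le0$ on its support. The odd map $G-q_0\varphi(R)(1,\dots,1)$ has no zero on $\Sph^3$. Hence $N\ge4$.
\end{IEEEproof}

\begin{rem}
For the controller of \cite{BBCT}, tuning does not give a bounded ratio even when $J$ is known. Fix $J$, the gains and the initial filter state. The filters are stable and have bounded inputs. For the Lyapunov function $V$ of \cite{BBCT}, both $V-\omega^TJ\omega$ and $\dot V$ are therefore bounded independently of $\omega(0)$. For a large initial spin, $\|\omega\|$ thus remains of order $\|\omega(0)\|$ during a time of order $\|\omega(0)\|^2$. Applying \eqref{eq:low1} and the Cauchy--Schwarz inequality on consecutive intervals shows that the ISE is at least of order $\|\omega(0)\|^2$. By Theorem~\ref{thm:main}, the ISE of \eqref{eq:law} is of order $\|\omega(0)\|$.
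\end{rem}

\subsection{Noise and disturbances}

Static processing of vector measurements is often avoided because of noise \cite{BBCT}. Suppose then that \eqref{eq:law} receives a continuous signal $\hat R(t)$ instead of $R(t)$, and that a measurable disturbance $\tau_d$ is added to the torque, with
\begin{equation}\label{eq:noise}
d(\hat R,R)\le\nu,\qquad \sqrt\sigma\|\tau_d\|\le\nu .
\end{equation}
Small errors on $b_1,b_2$ produce proportional errors on $\hat R$, because $\mathcal T$ is locally Lipschitz. The bandwidth of the noise is unrestricted. Solutions and legs are defined as before, with $\hat R$ in place of $R$ in the controller.

\begin{thm}\label{thm:rob}
There is a numerical constant $C_1$ such that, under $A1$, $A2$ and \eqref{eq:noise} with $0<C_1\nu\le\sqrt{J_1/J_3}$, every solution on $[0,\infty)$ satisfies
\[
\limsup_{t\to\infty}\Big(\theta+\sigma^{1/4}\sqrt{\omega^TJ\omega}\Big)\le7C_1\nu\sqrt{J_3/J_1}.
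\]
\end{thm}

\begin{IEEEproof}
We use normalized units, and $\tau$ now denotes the total torque. Put $H=\frac12v^2+U_*(R)$. This function is absolutely continuous and obeys the bounds \eqref{eq:E}. Call a leg \emph{large} if its scale satisfies $\rho\ge B\nu$, where $B\ge1/\lambda$ is a numerical constant chosen below. Only finitely many large legs meet a bounded interval.

On a large leg in a patch $P$, the first two hypotheses of Lemma~\ref{lem:leg} hold, and $\tau=-\nabla U_P(R)+O(\nu)$ by Lemma~\ref{lem:patch}(5). Put $\Gamma=(U_P-U_*)(\hat R)\ge0$. On a subinterval $[s_0,s_1]$ of the leg, Lemma~\ref{lem:patch}(5) gives
\[
H(s_1)-H(s_0)=\Gamma(s_0)-\Gamma(s_1)+O(\nu\rho)+O(\nu)\int_{s_0}^{s_1}\|\omega\|\,dt .
\]
Now $\Gamma=0$ just after a jump, $\Gamma\ge\gamma\rho^2$ just before one, and $\Gamma\le\lambda U_*(\hat R)$ throughout. Fix $B$ so that the term $O(\nu\rho)$ is at most $\gamma\rho^2/2$. Outside the large legs we have $\theta+\|\tau\|\lesssim\nu$, hence $|\dot H|\lesssim\nu\|\omega\|$.

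Fix $t_0$, and put $X=\sqrt{H(t_0)}$ and $m=\min(1,X)$. Assume $m\ge C_1\nu/\eps$. Consider an interval $[t_0,t_0+T]$ on which $X^2/2\le H\le2X^2$. On it $X\le x\le10X$ and $\theta+\|\tau\|\lesssim m$. Let $\Sigma$ be the sum of $\rho^2$ over the large legs that begin and end with a jump in this interval. At most two other large legs meet its interior. Since $U_*(R(t_0))\le2m^2$ and $\|\omega\|\le10X/\eps$, we get
\begin{equation}\label{eq:H}
H(t_0+T)-H(t_0)\le-\frac\gamma2\Sigma+2\lambda m^2+O\big(\nu X(1+T)/\eps\big).
\end{equation}
Lemma~\ref{lem:leg} and the integral of \eqref{eq:virsum} give, respectively,
\[
\int_{t_0}^{t_0+T}\theta\,dt\lesssim\frac\Sigma X+m+\nu T,\qquad
X^2T\lesssim mX+(X^2+m)\int_{t_0}^{t_0+T}\theta\,dt .
\]
Multiply the second inequality by $m/X^2$ and insert the first. For $C_1$ large, the term $\nu T$ is absorbed, and $mT\lesssim\Sigma/X+m$. There is therefore a numerical $T_0$ such that $\gamma\Sigma/2\ge mX$ when $T=T_0$. Enlarge $C_1$ so that the last two terms of \eqref{eq:H} total at most $mX/2$ for $T\le T_0$.

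It follows that, on $[t_0,t_0+T_0]$, the function $H$ cannot reach $2X^2$ before it reaches $X^2/2$. If it reaches neither value, it has decreased by at least $mX/2$ at time $t_0+T_0$. Put $X_*=C_1\nu/\eps\le1$. We have shown that, from any value at least $X_*^2$, the function $H$ falls by at least $X_*^2/2$ within time $T_0$, without doubling in the meantime. So $H$ goes below $X_*^2$ in finite time and never exceeds $2X_*^2$ afterwards. Then $x\le\sqrt{38}X_*\le7X_*$.
\end{IEEEproof}

\section{Conclusions}

For a fully actuated rigid body with two exact vector measurements, a gyroscope, an inertia model and gain tuning together improve the ISE by at most a numerical factor. One hysteretic controller achieves this for every physical body and every initial state, and likewise for the other convex indices of the same performance signal. Velocity-free controllers that are smooth near the target cannot do so, and two bits are the least memory within the class of automata considered. We have not determined the best constant, nor whether three states suffice for an automaton that is not restoring. The performance proof uses the patches only through Lemma~\ref{lem:patch}, so it also applies to other families of potentials with those properties.

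\begin{thebibliography}{99}
\bibitem{LW} F. Lizarralde and J. T. Wen, ``Attitude control without angular velocity measurement: a passivity approach,'' \emph{IEEE Trans. Autom. Control}, vol. 41, 1996.
\bibitem{TRB} A. Tayebi, A. Roberts, and A. Benallegue, ``Inertial vector measurements based velocity-free attitude stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{BBCT} L. Benziane, A. Benallegue, Y. Chitour, and A. Tayebi, ``Inertial vector based attitude stabilization of rigid body without angular velocity measurements,'' arXiv:1501.04767, 2015.
\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol. 39, 2000.
\bibitem{BT} S. Berkane and A. Tayebi, ``Construction of synergistic potential functions on $SO(3)$ with application to velocity-free hybrid attitude stabilization,'' arXiv:1502.07386, 2015.
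\bibitem{WT} M. Wang and A. Tayebi, ``Hybrid feedback for global tracking on matrix Lie groups $SO(3)$ and $SE(3)$,'' arXiv:2012.12470, 2020.
\bibitem{BAT} S. Berkane, A. Abdessameud, and A. Tayebi, ``Global exponential angular velocity observer for rigid body systems,'' arXiv:1603.09234, 2016.
\bibitem{ABT} M. Afshari, M. Boughellaba, and A. Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752, 2026.
\bibitem{MT} C. G. Mayhew and A. R. Teel, ``Synergistic hybrid feedback for global rigid-body attitude tracking on $SO(3)$,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{DC} J. Dalibard and C. Cohen-Tannoudji, ``Laser cooling below the Doppler limit by polarization gradients: simple theoretical models,'' \emph{J. Opt. Soc. Am. B}, vol. 6, 1989.
\bibitem{Reid} T. J. Reid, ``Free vibration and hysteretic damping,'' \emph{J. Royal Aeronautical Society}, vol. 60, 1956.
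\bibitem{BFU} G. Bartolini, A. Ferrara, and E. Usai, ``Output tracking control of uncertain nonlinear second-order systems,'' \emph{Automatica}, vol. 33, 1997.
\bibitem{Art} Z. Artstein, ``Examples of stabilization with hybrid feedback,'' in \emph{Hybrid Systems III}, Lecture Notes in Computer Science 1066, Springer, 1996.
\bibitem{LD} C. Langbort and J.-C. Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{SO} M. D. Shuster and S. D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{J. Guidance and Control}, vol. 4, 1981.
\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems}. Princeton University Press, 2012.
\bibitem{Mat} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\end{thebibliography}

\end{document}
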